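\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE Keep It Positive:
\vskip0.4cm
When Sums of Correlated Lognormals Are\\[2mm]
Generalized Gamma Convolutions at Every Volatility}
\vskip0.7cm
Claude. Autonomous unpublished manuscript
\vskip0.7cm
{\Large Abstract:}
\end{center}
\noindent
Let $Y$ be a centered Gaussian vector with a nonsingular covariance, and let
$S=\sum_j a_je^{\sigma Y_j}$. We prove that $S$ is a generalized gamma convolution (GGC) for all
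positive weights and all volatilities $\sigma$ if and only if, whenever one coordinate of $Y$ is
regressed on any set of the others, the coefficients sum to a number in $[0,2]$. We also prove that
for every nonsingular covariance, $S$ is a GGC for all positive weights once $\sigma$ is large enough.
In both situations $S$ is infinitely divisible, and its tail probability at any level is a
one-dimensional integral of a positive function. The criterion follows from a zero-free region for
the multivariate moment generating function. We obtain this region by repeatedly doubling the
integration variables, which turns a saddle point estimate into an exact statement. Under the
$[0,2]$ condition the weights may be replaced by independent GGC losses, such as Pareto losses.
The narrower interval $[0,1]$ characterizes the models in which every increase of exposure is
equivalent in law to adding an independent nonnegative loss.

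\section{Introduction}

Sums of correlated lognormal variables describe the aggregate loss of several business units, the
value of a basket of assets, and the average in an Asian option. Their distributions have no closed
form, and risk calculations need them far in the tail.

Halperin \cite{H} proposed computing tails of heavy-tailed sums by continuing the moment generating
function (MGF) to a cut plane and collapsing the inversion contour onto the cut. His components are
independent, and a treatment of dependence by conditioning on factors is only sketched. The
resulting integral is real, but its integrand can change sign. We ask when the MGF of a
\emph{dependent} lognormal sum has the analytic structure that allows these cancellations to be removed.

The relevant structure goes back to Thorin \cite{T1,T2}. He proved that Pareto and lognormal laws
are infinitely divisible by showing that they are generalized gamma convolutions (GGCs). For such
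laws the MGF has no zeros in the cut plane, and the discontinuity of its logarithmic derivative has
one sign. The property passes to independent sums, where it underlies the numerical method of
\cite{FHK}. It passes to independent products \cite{B15}, and hence to factor models arranged in a
tree. Sj\"odin's theorem on multivariate hyperbolically completely monotone densities \cite{Sj} yields
it when the inverse covariance has nonpositive off-diagonal entries and nonnegative row sums.
Recent work on powers of a GGC \cite{Sj2,WY} concerns functions of a single variable. For general
covariances, the results known to us are tail asymptotics \cite{AR,GT} and saddle point
approximations on the positive axis \cite{Laub}.

We determine exactly which nonsingular covariances give a GGC for all weights and all volatilities.
The criterion is a finite list of inequalities for regression coefficients. When it fails, the
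failure is confined to bounded volatilities: every nonsingular covariance, including one with negative
correlations, gives a GGC for all weights at large volatility. Whenever the sum is a GGC, we obtain
an exact positive integral for its tail.

The proof of the criterion rests on an identity. The squared modulus of the MGF is a positive mixture
of integrals with a hyperbolic cosine potential. The square of such an integral is a positive mixture
of integrals of the same kind \emph{with half the variance}. Iteration reduces every volatility to the
limit of zero variance, where a saddle point controls the answer. A single duplication of variables is
classical in statistical mechanics \cite{Gin}, in Gaussian extremal problems \cite{Lieb}, and in
the theory of GGCs \cite{B92,Sj}. We iterate it on complex contours, and combine it with a matrix
inequality that keeps the saddle point dominant throughout the required region.

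\section{A correlated lognormal sum}

Let $Y\sim N(0,C)$ in $\R^n$, where $C$ is positive definite, and put $Q=C^{-1}$. For $\sigma>0$ and
$a\in(0,\infty)^n$, define
\begin{equation}
S=S_a=\sum_{j=1}^n a_je^{\sigma Y_j},\qquad M(z)=\E\, e^{-zS}.
\end{equation}
The sign convention for the MGF is that of \cite{H}. Nonzero Gaussian means can be absorbed in the
weights. For a nonempty index set $B$ and $j\notin B$, the \emph{regression sum}
\begin{equation}
h_j^B=C_{jB}\,C_{BB}^{-1}\one_B
\end{equation}
is the sum of the coefficients in $\E[Y_j\mid Y_B]$. It is unchanged when $C$ is multiplied by a
constant. We set $h_j^\emptyset=0$.

A law on $[0,\infty)$ is a GGC if its MGF has the form
\begin{equation}\label{ggc}
M(z)=\exp\Big(-c_1z-\int_{(0,\infty)}\log(1+z/t)\,U(dt)\Big)
\end{equation}
with $c_1\ge0$ and a nonnegative measure $U$. Equivalently, it is a weak limit of finite sums of
independent gamma variables. The class is weakly closed, and its members are infinitely divisible,
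self-decomposable and unimodal \cite{B92}.

\begin{theorem}\label{main}
Let $C$ be positive definite.
\begin{enumerate}
\item[(a)] If all regression sums lie in $[0,2]$, then $S$ is a GGC for every $a$ and every $\sigma>0$.
\item[(b)] If some regression sum lies outside $[0,2]$, then for every sufficiently small $\sigma$ there
is an $a$ for which $S$ is not a GGC. If some regression sum lies outside $[-1,3]$, the same holds
with ``not infinitely divisible'' in place of ``not a GGC''.
\item[(c)] Whatever the regression sums, there is a $\sigma_0$ such that $S$ is a GGC for every $a$ and
every $\sigma\ge\sigma_0$. It depends only on $\one\cdot Q\one$ and $\max_jC_{jj}$.
\end{enumerate}
\end{theorem}

We use the following standard fact \cite[Theorem 6.2]{SSV}. Suppose that $f\ge0$ on $(0,\infty)$, and
that $f$ extends analytically to the cut plane $\mathbb{C}\setminus(-\infty,0]$ with $\im f(z)\ge0$ for
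$\im z>0$. Then $f$ is a complete Bernstein function:
\begin{equation}\label{cbf}
f(z)=c_0+c_1z+\int_{(0,\infty)}\frac{z}{z+t}\,U(dt),\qquad c_0,c_1\ge0,\quad U\ge0 .
\end{equation}
The function $f=-zM'/M$ vanishes at $0+$, so integrating (\ref{cbf}) gives (\ref{ggc}). Thus a law
is a GGC if its MGF extends analytically and without zeros to the cut plane, and
\begin{equation}\label{crit}
\im\big(-zM'(z)/M(z)\big)\ge0\qquad(\im z>0).
\end{equation}

Below, functions and products of vectors are taken componentwise, and the dot product is bilinear.
The letters $c,K$ denote positive constants that may change from line to line.

\section{The MGF in the complex plane}

\subsection{Moment generating functions and balanced pairs}

For $\zeta\in\R^n$, put
\begin{equation}\label{Z}
Z(\zeta)=\E\exp\Big(-\sum_je^{\zeta_j+Y_j}\Big)
=c\int_{\R^n}\exp\Big(-\tfrac12(y-\zeta)\cdot Q(y-\zeta)-\sum_je^{y_j}\Big)dy .
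\end{equation}
The integral is entire in $\zeta$. This is the multivariate form of the contour rotation in
\cite[Sect.~4.1]{H}. We write $F=-\log Z$ locally where $Z\ne0$. For $\sigma=1$ we have
$M(z)=Z(\log a+\one\log z)$, and other volatilities are obtained by replacing $C$ with $\sigma^2C$.

Given $\beta\in\R^n$, call a pair $(u,p)$ of real vectors \emph{balanced} if
\begin{equation}\label{bal}
u+Cp=\beta,\qquad u_jp_j\ge0\quad\text{for all }j .
\end{equation}
For each index set $B$, possibly empty, there is exactly one balanced pair $(u^B,p^B)$ with $u^B=0$ on
$B$ and $p^B=0$ off $B$. It is given by $p^B_B=C_{BB}^{-1}\beta_B$. In particular,
\begin{equation}\label{pos}
\beta\cdot p^B\ge0 .
\end{equation}
Define the norm
\[
\kappa(\beta)=\max_{B,j}|u_j^B| .
\]
It is unchanged by rescaling $C$. For $\beta=\one$ and $j\notin B$ we have $u_j^B=1-h_j^B$. Hence the
$[0,2]$ condition says precisely that $\kappa(\one)\le1$.

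The next lemma is a version of a known property of weighted least squares \cite{BT}.

\begin{lemma}\label{hull}
Every balanced pair is a convex combination of the pairs $(u^B,p^B)$. In particular,
$|u_j|\le\kappa(\beta)$ for all $j$.
\end{lemma}

\begin{proof}
Write $p_l=D_lu_l$ with $D_l\in[0,\infty]$, where $D_l=\infty$ means $u_l=0$. Fix $j$. Keep the equation
$u+Cp=\beta$ and the relations with $l\ne j$. These $2n-1$ equations admit a nonzero direction
$(\dot u,\dot p)$. We have $\dot u\cdot\dot p=-\dot p\cdot C\dot p<0$ and $\dot u_l\dot p_l\ge0$ for
$l\ne j$, so $\dot u_j\dot p_j<0$. On the line through $(u,p)$ in this direction, the condition
$u_jp_j\ge0$ therefore defines the segment between the points $u_j=0$ and $p_j=0$. Replace the pair
by these endpoints, and repeat for each $j$.
\end{proof}

Parts (a) and (b) of Theorem~\ref{main} will follow from a result for arbitrary imaginary directions.

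\begin{theorem}\label{tube}
Let $C$ be positive definite and $\beta\in\R^n$.
\begin{enumerate}
\item[(a)] If $\kappa(\beta)<\pi$, then for every $w\in\R^n$ we have $Z(w+i\beta)\ne0$, and
$\im\nabla F(w+i\beta)$ lies in the convex hull of the vectors $p^B$.
\item[(b)] If $\kappa(\beta)>\pi$, then for every sufficiently small $\sigma$ the function $Z$ for the
covariance $\sigma^2C$ vanishes at some point $w+i\alpha\beta$ with $w\in\R^n$ and $0<\alpha<1$.
\end{enumerate}
\end{theorem}

\subsection{Doubling the variables}

For $b\in[0,\infty)^n$ and $N>0$, define
\begin{equation}
\Psi_N(\beta,b)=\int_{\R^n}e^{-NI(x)}dx,\qquad
I(x)=\tfrac12(x-i\beta)\cdot Q(x-i\beta)+\sum_jb_j\cosh x_j .
\end{equation}
The substitution $x\to-x$ shows that $\Psi_N$ is real and even in $\beta$.

Multiply the integrals (\ref{Z}) for $w+i\beta$ and $w-i\beta$, and write their integration variables
as $m+x$ and $m-x$. Since $e^{m+x}+e^{m-x}=2e^m\cosh x$, we get
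\begin{equation}\label{d1}
|Z(w+i\beta)|^2=c\int_{\R^n}e^{-(m-w)\cdot Q(m-w)}\,\Psi_2(\beta,e^m)\,dm ,
\end{equation}
where $c$ depends only on $C$. Apply the same substitution to $\Psi_N(\beta,b)\Psi_N(-\beta,b)$, using
$\cosh(m+x)+\cosh(m-x)=2\cosh m\cosh x$. This gives
\begin{equation}\label{d2}
\Psi_N(\beta,b)^2=2^n\int_{\R^n}e^{-Nm\cdot Qm}\,\Psi_{2N}(\beta,b\cosh m)\,dm .
\end{equation}
All these integrals converge absolutely. The mixing weights are positive and do not depend on
$\beta$. It therefore suffices to understand $\Psi_N$ for large $N$, provided that we do so
uniformly in $b$.

\subsection{The saddle point}

The point $x=i\theta$ is a saddle point of $I$ when
\begin{equation}\label{saddle}
\theta+C(b\sin\theta)=\beta .
\end{equation}
For a solution in $(-\pi,\pi)^n$, the pair $(\theta,b\sin\theta)$ is balanced, so
$|\theta_j|\le\kappa(\beta)$. Some of the numbers $\cos\theta_j$ may be negative. The following
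inequality, proved in Appendix~A, shows that the Hessian is nevertheless positive definite.

\begin{lemma}\label{stab}
If $\kappa(\beta)<\pi$, $b\ge0$, and $\theta\in(-\pi,\pi)^n$ solves (\ref{saddle}), then
\[
Q+\diag(b\cos\theta)\ \succeq\ \big(1-\kappa(\beta)/\pi\big)\,Q .
\]
\end{lemma}

Assume $\kappa(\beta)<\pi$. The solutions of (\ref{saddle}) in $(-\pi,\pi)^n$ stay in a compact subset,
and they are nondegenerate by Lemma~\ref{stab}. Their number is therefore finite and locally constant
in $b$, and it equals one at $b=0$. So there is a unique solution $\theta(\beta,b)$, and it is smooth.
The critical value $\cE(\beta,b)=I(i\theta)$ is real, and
\begin{equation}\label{env}
-\nabla_\beta\cE=Q(\beta-\theta)=b\sin\theta\ \in\ \operatorname{conv}\{p^B\}
\end{equation}
by Lemma~\ref{hull}.

\begin{lemma}\label{unif}
Fix $\kappa_0<\pi$. There are $K$ and $N_0$, depending only on $C$ and $\kappa_0$, such that
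\begin{equation}\label{two}
K^{-1}\le\Psi_N(\beta,b)\,e^{N\cE(\beta,b)}\prod_j\sqrt{N(1+b_j)}\le K
\end{equation}
whenever $N\ge N_0$, $\kappa(\beta)\le\kappa_0$ and $b\ge0$.
\end{lemma}

\begin{proof}
We move the contour to $x=s+i\varphi(s)$, $s\in\R^n$, where $\varphi(s)=\theta(\beta,b\cosh s)$. Put
\[
p=b\cosh s\,\sin\varphi=Q(\beta-\varphi),\qquad A=Q+\diag(b\cosh s\,\cos\varphi),
\]
\[
R=\diag(p\tanh s),\qquad \Lambda=\diag\sqrt{1+b}.
\]
Since $|\varphi_j|\le\kappa_0$, the vector $p$ is uniformly bounded. So are the numbers
\[
b_j\cosh s_j\,(1-\cos\varphi_j)=p_j\tan(\varphi_j/2).
\]
This has two consequences. First, $A\succeq\diag(b)-K\,\Id$, which together with Lemma~\ref{stab}
gives $A\succeq c\Lambda^2$. Second,
\[
\re I(s+it\varphi(s))\ge\tfrac12s\cdot Qs-K\qquad(0\le t\le1).
\]
Differentiating the equation for $\varphi$ gives the Jacobian matrix $\varphi'=-A^{-1}R$. Hence
\begin{equation}\label{jac}
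\|\varphi'\|\le\|\Lambda\varphi'\|\le K\min(1,|s|).
\end{equation}
The last two bounds justify the deformation through $s+it\varphi(s)$ by Stokes' theorem.

By the choice of $\varphi$, the gradient of $I$ is real on the new contour:
\[
g(s):=(\nabla I)(s+i\varphi(s))=Qs+b\sinh s\,\cos\varphi .
\]
Thus $dI=g\cdot ds+i\,g\cdot\varphi'ds$ along it. As a function of $s$, $\re I$ has gradient $g$, which
vanishes at $0$, and Hessian
\[
g'=A+RA^{-1}R\succeq c\Lambda^2 .
\]
Therefore $\re I-\cE\ge c|\Lambda s|^2$ for all $s$. For $|s|\le1$ we have
$|\Lambda^{-1}g|\le K|\Lambda s|$. Integrating $dI$ along rays and using (\ref{jac}), we find
\[
\re I-\cE\le K|\Lambda s|^2,\qquad|\im I|\le K|\Lambda s|^3\qquad(|s|\le1).
\]

With $\xi=\sqrt N\Lambda s$, the middle expression in (\ref{two}) equals
\[
\int_{\R^n}e^{-N(I-\cE)}\det(\Id+i\varphi')\,d\xi .
\]
The integrand has modulus at most $Ke^{-c|\xi|^2}$, which gives the upper bound. On any fixed ball
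in $\xi$, we have $N\im I\to0$ and $\varphi'\to0$ uniformly in $\beta$ and $b$. There the real part of the
integrand is at least $\frac12e^{-K|\xi|^2}$ for large $N$, with $K$ independent of the ball.
Taking the ball large enough gives the lower bound.
\end{proof}

\subsection{From small variance to every variance}

\begin{proof}[Proof of Theorem~\ref{tube}(a)]
Fix $\kappa_0<\pi$, work in the convex set $\{\kappa\le\kappa_0\}$, and let $N$ run through $2,4,8,\dots$.
By Lemma~\ref{unif}, $\Psi_N>0$ for all $b$ when $N$ is large. If $\Psi_{2N}>0$ for all $\beta$ and $b$,
then (\ref{d2}) shows that $\Psi_N$ never vanishes. Since $\Psi_N$ is positive at $\beta=0$, it is
positive throughout. By downward induction $\Psi_2>0$, and (\ref{d1}) gives $Z(w+i\beta)\ne0$.

For two points $\beta,\beta'$ of the set, put
\[
\rho_N=\sup_{b\ge0}\frac1N\log\frac{\Psi_N(\beta',b)}{\Psi_N(\beta,b)} .
\]
Eq.~(\ref{d2}) gives $\rho_N\le\rho_{2N}$. With (\ref{d1}) and Lemma~\ref{unif}, it follows that
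\[
\log\left|\frac{Z(w+i\beta')}{Z(w+i\beta)}\right|\le\rho_2\le\lim_N\rho_N
=\sup_{b\ge0}\big[\cE(\beta,b)-\cE(\beta',b)\big].
\]
Take $\kappa(\beta)<\kappa_0$ and $\beta'=\beta+\varepsilon\ell$. By (\ref{env}), the right side is at most
$\int_0^\varepsilon\max_B\ell\cdot p^B(\beta+t\ell)\,dt$. Dividing by $\varepsilon$ and letting
$\varepsilon\downarrow0$ gives
\[
\ell\cdot\im\nabla F(w+i\beta)\le\max_B\ell\cdot p^B(\beta)\qquad\text{for every }\ell\in\R^n .
\]
This is the assertion about the convex hull.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We prove slightly more, for use in Sect.~\ref{comp}. Let $\beta\in\{0,1\}^n$ satisfy $\kappa(\beta)\le1$.
Up to a constant factor, $z\mapsto Z(w+\beta\log z)$ is the MGF of a law on $[0,\infty)$. By
Theorem~\ref{tube}(a), it has no zeros in the cut plane. If $\arg z=\alpha\in(0,\pi)$, the left side of
(\ref{crit}) equals $\beta\cdot\im\nabla F(w+\beta\log z)$. This is a convex combination of the numbers
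$\alpha\,\beta\cdot p^B(\beta)$, so it is nonnegative by (\ref{pos}). The law is therefore a GGC.
Now take $\beta=\one$, $w=\log a$, and the covariance $\sigma^2C$.
\end{proof}

For a single lognormal there are no regression sums to check, and we recover Thorin's theorem \cite{T2}.

\subsection{Zeros beyond the critical region}

For $d\in[0,\infty)^n$, consider the probability measure
\begin{equation}
\nu_d(dx)\propto\exp\Big(-\tfrac12x\cdot Qx-\sum_ld_l(e^{x_l}-1-x_l)\Big)dx ,
\end{equation}
which also arises in the real saddle point analysis of \cite{Laub}.

\begin{lemma}\label{pin}
Let $d_l\to\infty$ for $l\in B$, while the other $d_l$ converge. Then $\int e^{\lambda\cdot x}\nu_d(dx)$
converges, locally uniformly in $\lambda\in\mathbb{C}^n$, to the same integral for the probability
measure given by the same formula on the subspace $\{x_B=0\}$.
\end{lemma}

\begin{proof}
For $l\in B$, substitute $x_l=\xi_l/\sqrt{d_l}$. Then $d_l(e^{x_l}-1-x_l)$ tends to $\xi_l^2/2$, and it is at
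least $c\min(\xi_l^2,|\xi_l|)$ when $d_l\ge1$. Apply dominated convergence.
\end{proof}

Let $T$ be a standard normal variable. We write $Z_v$ for the function (\ref{Z}) of a single
lognormal with log-variance $v$, so that $Z_v(\zeta)=\E\exp(-e^{\zeta+\sqrt vT})$ for real $\zeta$.

\begin{proof}[Proof of Theorem~\ref{tube}(b)]
Choose $B$ and $j\notin B$ so that $u=u_j^B$ satisfies $|u|>\pi$. Suppose that the conclusion fails for a given
$\sigma$, and replace $C$ by $\sigma^2C$. Then $Z(w+\tau\beta)\ne0$ for all real $w$ and $|\im\tau|<1$.
Put $k=Q\beta$ and $w=\log d+Cd$. Substituting $y=\log d+x$ in (\ref{Z}) gives
\[
\frac{Z(w+\tau\beta)}{Z(w)}=e^{-\tau\beta\cdot d-\tau^2\beta\cdot k/2}\int e^{\tau k\cdot x}\,\nu_d(dx).
\]
Keep $d_j=1$, let $d_l\to\infty$ on $B$, and let the other $d_l$ tend to $0$. By Lemma~\ref{pin}, the last
integral converges to a constant times $\E\exp(\tau k\cdot X+X_j-e^{X_j})$, where $X$ is the Gaussian
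vector conditioned to vanish on $B$. We have $(Qu^B)_l=k_l$ for $l\notin B$, so the covariance of $X_j$
and $k\cdot X$ is $u$. A Gaussian shift then writes the limit as a nonvanishing factor times
$Z_v(v+\tau u)$, where $v=\Var X_j$. By Hurwitz's theorem, $Z_v$ has no zeros in the strip $|\im\zeta|<|u|$.

The variance $v$ is proportional to $\sigma^2$. Suppose that the above holds along a sequence $v\to0$.
The functions $f_v(\zeta)=v\log Z_v(\zeta-\log v)$ are analytic in the strip, and (\ref{Z}) gives
$\re f_v\le(\im\zeta)^2/2$. For real $\zeta$, Laplace's method gives
\[
f_v(\zeta)\to-\min_y\big[\tfrac12(y-\zeta)^2+e^y\big].
\]
The derivative of this limit is $-W(e^\zeta)$, where $W$ is the principal Lambert function. By
Harnack's inequality and Vitali's theorem, $\omega(\zeta)=W(e^\zeta)$ extends analytically to the strip.
It satisfies $(1+\omega)\omega'=\omega$. But the strip contains $\zeta=-1+i\pi$, where $\omega=-1$,
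which is a contradiction.
\end{proof}

The obstruction is the point at which the two saddle points of \cite[Sect.~4.1]{H} merge.

Theorem~\ref{main}(b) now follows. If $\kappa(\one)>1$, take $\beta=\pi\one$ and $a=e^w$. Then $M$ has a zero
in the cut plane, which (\ref{ggc}) forbids. If $\kappa(\one)>2$, take $\beta=\frac\pi2\one$. Then $M$
has a zero with $\re z>0$, which is impossible for an infinitely divisible law on $[0,\infty)$.

\section{Lognormal sums at large volatility}

We now prove Theorem~\ref{main}(c). Put
\[
v=\frac{\sigma^2}{\one\cdot Q\one},\qquad T=\frac{\one\cdot QY}{\sqrt{\one\cdot Q\one}},\qquad
K_0^2=(\one\cdot Q\one)\max_jC_{jj}.
\]
The vector $\sigma Y-\sqrt v\,T\one$ is independent of the standard normal variable $T$. Hence
$\log S=\sqrt v\,T+L$ with $L$ independent of $T$. Both $L$ and $\log S$ are convex
$K_0\sqrt v$-Lipschitz functions of a standard Gaussian vector. In this section all constants depend
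only on $K_0$, and $v$ is large.

Write $m(\zeta)=M(e^\zeta)$ and, in this section, $F=-\log m$. For real $x$ and complex $\tau$,
a shift of $T$ gives
\begin{equation}\label{cm}
m(x+\tau)=\E\big[e^{\tau T/\sqrt v-\tau^2/(2v)}\exp(-e^xS)\big]=\E\,Z_v(x+\tau+L).
\end{equation}

\subsection{Reduction to the branch cut}

Marginals of log-concave densities are log-concave \cite{Pre}. So under the probability measure with
weight proportional to $\exp(-e^xS)$, the density of $T$ is $e^{-t^2/2}$ times a log-concave function.
If $t_x$ is its mode, then $|T-t_x|$ is stochastically dominated by the modulus of a standard normal
variable. Under this measure, therefore, the mean of $e^{\lambda(T-t_x)}$ is within $\frac12$ of $1$ for
complex $|\lambda|\le c$.

By (\ref{cm}), $m(x+\tau)\ne0$ for $|\tau|\le c\sqrt v$. On this disc $F(x+\tau)$ differs by at most $K$ from an
affine function of $\tau$. Cauchy's estimates give
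\begin{equation}\label{cau}
|F''(\zeta)|\le K/v,\qquad|F'''(\zeta)|\le K/v^{3/2}\qquad(|\im\zeta|\le4).
\end{equation}
Thus $\im F'$ is bounded and harmonic in the strip $0\le\im\zeta\le\pi$, and it vanishes on the real axis.
By the maximum principle, (\ref{crit}) will follow from
\begin{equation}\label{goal}
\im F'(x+i\pi)\ge0\qquad(x\in\R).
\end{equation}

\subsection{The discontinuity for a single lognormal}

Let $J(y)=-\im Z_v(y+i\pi)$. The Mellin representation of $1-e^{-x}$ gives
\[
1-Z_v(\zeta)=\frac1{2i}\int_{\re s=1/2}\frac{e^{s\zeta+vs^2/2}}{\sin(\pi s)\,\Gamma(1+s)}\,ds,
\qquad\text{so}\qquad
J(y)=\frac1{2i}\int\frac{e^{sy+vs^2/2}}{\Gamma(1+s)}\,ds .
\]
The last integral may be taken on any vertical line. We claim that
\begin{equation}\label{Jb}
\begin{aligned}
&|J|\le K/\sqrt v,\quad|J'|\le K/v&&\text{on }\R,\\
&J'\ge J/(2\sqrt v)\ge0&&\text{on }(-\infty,-\sqrt v\,],\\
&J'\ge c/v&&\text{on }[-2\sqrt v,-\sqrt v\,].
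\end{aligned}
\end{equation}
The first line follows by integrating on $\re s=0$. For $r=-y/v\in[0,2]$, integration on $\re s=r$
gives, uniformly,
\[
J(y)=\sqrt{\frac{\pi}{2v}}\,e^{-y^2/(2v)}\,\frac{1+O(1/v)}{\Gamma(1+r)},\qquad
J'(y)=\sqrt{\frac{\pi}{2v}}\,e^{-y^2/(2v)}\,\frac{r+O(1/v)}{\Gamma(1+r)} .
\]
This proves the third line, and also the second line for $y\ge-2v$.

It remains to treat $y\le-2v$. For $y\le0$ we have $Z_v(y)\ge1/(2e)$, and (\ref{cm}) with $n=1$ gives
$|Z_v(y+i\pi)-Z_v(y)|\le K/\sqrt v$. So $Z_v(y+i\pi)$ lies in the right half-plane. Its argument tends
to $0$ as $y\to-\infty$. It is nonincreasing in $y$, by Theorem~\ref{tube}(a) with $n=1$ and
$\beta\uparrow\pi$. Hence $J\ge0$ on $(-\infty,0]$. Shifting $s$ by one in the integral gives
$J'(y)=e^{y+v/2}J(y+v)$, so $J$ is nondecreasing on $(-\infty,-v]$. For $y\le-2v$ we conclude that
\[
J(y)=\int_{-\infty}^ye^{t+v/2}J(t+v)\,dt\le e^{y+v/2}J(y+v)=J'(y).
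\]
This completes the proof of (\ref{Jb}).

\subsection{The discontinuity for a correlated sum}

\emph{Near the branch point.} Suppose that $m(x)\ge1-\varepsilon$, where $\varepsilon$ is a small constant
to be fixed. Put $\Xi=x+L$ and $\delta=P(\Xi>-\sqrt v)$. On the event $\{\Xi>-\sqrt v,\ T\ge1\}$ we have
$e^xS\ge1$, so $\delta\le K\varepsilon$. Let $\Phi$ be the normal distribution function. The Gaussian
isoperimetric inequality \cite{Bor} gives
\[
P(\Xi>-2\sqrt v)\ge\Phi\big(\Phi^{-1}(\delta)+1/K_0\big).
\]
So for small $\varepsilon$, the probability that $\Xi\in[-2\sqrt v,-\sqrt v\,]$ is at least any prescribed
multiple of $\delta$. By (\ref{Jb}), the function $J'-|J|/(4\sqrt v)$ is at least $c/v$ on that interval,
nonnegative to its left, and at least $-K/v$ to its right. Hence, for small $\varepsilon$,
\begin{equation}\label{EJ}
\E J'(\Xi)\ge\E|J(\Xi)|/(4\sqrt v).
\end{equation}
Next, (\ref{cm}) and the Cauchy--Schwarz inequality give $|1-m(x+\tau)|\le K\sqrt\varepsilon$ for
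$|\tau|\le\sqrt v$. We fix $\varepsilon$ so small that, in addition, $\re m\ge\frac12$ and
$|m'|\le1/(8\sqrt v)$ at $x+i\pi$. At this point, (\ref{cm}) and (\ref{EJ}) give
\[
|m|^2\im F'=(\re m)\,\E J'(\Xi)-(\re m')\,\E J(\Xi)\ge0 .
\]

\emph{Away from the branch point.} Suppose that $m(x)\le1-\varepsilon$. Let $\xi$ be a further independent
standard normal variable, so that $-\log\Phi(\xi)$ is standard exponential. Then
\[
m(x)=P(V\le-x),\qquad V=\log S-\log\big(-\log\Phi(\xi)\big).
\]
The function $\Phi(\xi)/\Phi'(\xi)=\int_0^\infty e^{t\xi-t^2/2}dt$ is log-convex. Hence $\Phi'/\Phi$ and its
tail integral $-\log\Phi$ are log-concave, and $V$ is a convex function of a Gaussian vector.
Ehrhard's inequality \cite{Ehr} says that for such a function, $\Phi^{-1}(P(V\le t))$ is concave in $t$.
Thus $g=-\Phi^{-1}\circ m$ is increasing and convex.

The Gaussian Poincar\'e inequality gives $\Var V\le K_0^2v+\pi^2/6$. By Chebyshev's inequality, the points
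where $m=1-\varepsilon/2$ and $m=1-\varepsilon$ are at most $K\sqrt v$ apart. Convexity then gives
$g'\ge c/\sqrt v$ wherever $m\le1-\varepsilon$.

Now $F=G\circ g$, where $G(t)=-\log\Phi(-t)$. The function $G$ is increasing, and $G''$ is positive and
tends to $1$ at $+\infty$. Therefore $F''(x)\ge G''(g)\,g'^2\ge c/v$. By (\ref{cau}),
\[
\im F'(x+i\pi)\ge\pi F''(x)-Kv^{-3/2}>0
\]
for large $v$. This proves (\ref{goal}) for all $x$, and completes the proof of Theorem~\ref{main}. \qed

\section{Tail probability as a positive integral}

We return to the computation of tails. Real inversion along a path of constant phase is classical
for GGC densities \cite{B92}. We give the version for tail probabilities. Theorem~\ref{main} makes it
available for correlated sums.

\begin{corollary}\label{tail}
Suppose that all regression sums lie in $[0,2]$, or that $\sigma\ge\sigma_0$. Let $s>0$, and let $\arg M$
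be the continuous argument that vanishes on the positive axis. For each $y>0$ there is a unique
point $z(y)=x(y)+iy$ at which $\arg z-\arg M(z)=\pi+sy$, and
\begin{equation}\label{tf}
P(S>s)=\frac1\pi\int_0^\infty e^{s\,x(y)}\,\frac{|M(z(y))|}{|z(y)|}\,dy .
\end{equation}
\end{corollary}

\begin{proof}
We have (\ref{ggc}), with $c_1=0$ because $S$ takes arbitrarily small values. Also
$\int U(dt)/t=\E S<\infty$. The mass of $U$ is infinite, since $M$ decays faster than any power on the
positive axis. Every interval $(0,\delta)$ has positive mass, since $S$ has no exponential moment. Put
\[
\Theta(z)=\arg z-\arg M(z)=\arg z+\int\arg(t+z)\,U(dt).
\]
For fixed $y>0$, $\Theta(x+iy)$ has negative derivative in $x$ and decreases from $\infty$ to $0$.
So $x(y)$ exists, is unique, and is smooth. Since $\Theta(iy)=o(y)$, we have $x(y)<0$ for large $y$.

As $y\to0$, we have $\Theta(\delta+iy)\to0$ and $\liminf\Theta(-\delta+iy)>\pi$ for every $\delta>0$. Hence
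$z(y)\to0$. Eq.~(\ref{cm}) holds for every $\sigma$. It shows that $|M(z)|\le K M(|z|)$ in the cut plane,
and that $M(z)\to1$ as $z\to0$ there. It follows that $\arg z(y)\to\pi$ as $y\to0$.

Start from the inversion formula
\[
P(S\le s)=\frac1\pi\im\int_1^{1+i\infty}e^{sz}M(z)\,\frac{dz}z .
\]
Deform the path into the real segment from $1$ to $|z(y_0)|$, the circular arc from there to $z(y_0)$,
and the curve $z(y)$ for $y\ge y_0$. The connecting arcs at infinity lie in $\re z\le1$, and their
contribution vanishes by the bound on $M$. The segment contributes a real number. The small arc
contributes $i\pi$ in the limit $y_0\to0$. On the curve, the integrand has argument $sy-\Theta=-\pi$.
Taking imaginary parts gives (\ref{tf}).
\end{proof}

\section{Compound distributions with lognormal dependence}\label{comp}

In this section we absorb $\sigma$ in $C$.

\subsection{Heavy-tailed losses with correlated scales}

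\begin{theorem}\label{mult}
Suppose that all regression sums lie in $[0,2]$. Let $X_1,\dots,X_n$ be independent GGC variables,
independent of $Y$. Then $\sum_jX_je^{Y_j}$ is a GGC.
\end{theorem}

By \cite{T1}, each $X_j$ may be a Pareto loss with any positive tail index, or a finite independent
sum of such losses.

\begin{proof}
By weak closure, it suffices to treat $\sum_ia_i\gamma_ie^{Y_{j(i)}}$, where the $\gamma_i$ are finitely many
independent standard gamma variables with shapes $t_i$. Let $\tilde C$ be the covariance of
$(Y_{j(i)})_i$. Suppose that $\bar u+\tilde Cp=\one$ and $\bar u_ip_i\ge0$ for all $i$. Summing the $p_i$ with
the same $j(i)$ produces a balanced pair for $C$, so $|\bar u_i|\le1$.

Take independent vectors $Y'\sim N(0,\tilde C+\varepsilon\,\Id)$ and $\eta\sim N(0,\omega\,\Id)$. The vector
$(Y'+\eta,\eta)$ is nonsingular. For $\beta=(\one,0)$, its balanced pairs $((u,u'),(p,p'))$ satisfy
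\[
u'=-\omega(p+p'),\qquad\bar u:=\one-\tilde Cp=u-u'+\varepsilon p .
\]
The first equation gives $u_i'^2\le-\omega u_i'p_i$. If $p_i=0$, then $u_i'=0$ and $\bar u_i=u_i$.
Otherwise $u_i$, $-u_i'$ and $\varepsilon p_i$ all have the weak sign of $p_i$. In either case
$\bar u_ip_i\ge0$ and $|u_i|,|u_i'|\le|\bar u_i|$. Thus $\kappa(\beta)\le1$.

Apply the statement established in the proof of Theorem~\ref{main}(a), with $w=(\log a+\omega t,\ \omega t)$.
It shows that $\sum_ia_ie^{\chi_i}e^{Y_i'}$ is a GGC, where the $\chi_i$ are independent of each other and of
$Y'$, with densities proportional to $\exp(t_ix-e^x-x^2/(2\omega))$. As $\omega\to\infty$, $e^{\chi_i}$ converges
in law to $\gamma_i$. Finally let $\varepsilon\to0$.
\end{proof}

\subsection{Added exposure as an independent loss}

Increasing a weight adds a loss that is correlated with the existing total. For some covariances,
the effect on the distribution is exactly that of an independent loss.

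\begin{theorem}\label{order}
For a positive definite $C$, the following are equivalent.
\begin{enumerate}
\item[(i)] All regression sums lie in $[0,1]$.
\item[(ii)] Whenever $0\le a\le a'$ componentwise, $S_{a'}$ has the law of $S_a+\Delta$ for some $\Delta\ge0$
independent of $S_a$.
\end{enumerate}
In that case $\Delta$ is infinitely divisible.
\end{theorem}

\begin{proof}
Take $\beta=\one$. Block inversion gives, for $j\in B$,
\begin{equation}\label{blk}
p_j^B=\frac{1-h_j^{B\setminus j}}{\Var(Y_j\mid Y_{B\setminus j})} .
\end{equation}
Assume (i). Then all $p^B\ge0$. By Theorem~\ref{tube}(a), each positive function
$z\mapsto\partial_jF(w+\one\log z)$ has the form (\ref{cbf}). Integrate in $w$ along the segment from $\log a$
to $\log a'$. This shows that $-\log(\E e^{-zS_{a'}}/\E e^{-zS_a})$ is a Bernstein function vanishing at
$0$, and so it is the Laplace exponent of an infinitely divisible $\Delta\ge0$. Zero weights follow by a limit.

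Assume (ii), and take $a'=a+\varepsilon e_j$. As $\varepsilon\to0$, the functions $(1-\E e^{-z\Delta})/\varepsilon$
converge to
\[
r(z)=z\,\E[e^{Y_j}e^{-zS_a}]\big/\E e^{-zS_a}.
\]
So $r$ is nondecreasing and concave, with $r(0)=0$. For $a\le\one$ and $z\ge1$, it follows that
\begin{equation}\label{sand}
\frac{\E[e^{Y_j}e^{-S_{\one}}]}{z}\le\frac{r(z)}z\le\E e^{Y_j}.
\end{equation}
We prove $h_j^B\in[0,1]$ by induction on $|B|$. By (\ref{blk}) and the induction hypothesis, $p^B\ge0$. Put
$d=\lambda p^B$ with $\lambda\to\infty$, and choose $z$ and $a$ so that $za_l=d_le^{(Cd)_l}$ and $\max_la_l=1$.
Then $\log z=\lambda+O(\log\lambda)$. Under the weight $e^{-zS_a}$, the vector $Y+Cd$ has law $\nu_d$. Hence
\[
r(z)/z=e^{-\lambda h_j^B}\int e^{x_j}\,\nu_d(dx).
\]
The integral has a positive finite limit by Lemma~\ref{pin}. Comparison with (\ref{sand}) gives
$0\le h_j^B\le1$.
\end{proof}

\section{Application to operational risk}

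We check the criteria in four dependence models, all assumed nonsingular.

\emph{Two units.} Let the log-volatilities be $\sigma_1\le\sigma_2$, and let the correlation be $\rho$.
The $[0,2]$ condition reads $0\le\rho\sigma_2\le2\sigma_1$, and the $[0,1]$ condition reads
$0\le\rho\sigma_2\le\sigma_1$. If $\rho\sigma_2>3\sigma_1$, infinite divisibility fails for some weights after
both volatilities are scaled down. Positive correlation alone is therefore not sufficient.

\emph{Business lines and event types.} Let $Y_{ik}=\xi+\xi_i+\xi_k'+\xi_{ik}''$, where the factors are independent
centered normal variables with positive variances $v,v_i,v_k',v_{ik}''$. Given a balanced pair for $\beta=\one$, put
\[
f=1-v\sum_{i,k}p_{ik},\qquad f_i=f-v_i\sum_kp_{ik},\qquad g_k=v_k'\sum_ip_{ik}.
\]
Then $f_i-g_k=u_{ik}+v_{ik}''p_{ik}$. These numbers are the voltages in a network with a source at $1$,
successive layers $f$, $(f_i)$, $(g_k)$, and a sink at $0$. Current is conserved and never flows toward a
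higher voltage. Each node is joined to the source or the sink through the resistors $v,v_i,v_k'$.
By the maximum principle, all voltages lie in $[0,1]$. So $|u_{ik}|\le|f_i-g_k|\le1$, and the $[0,2]$
condition holds.

\emph{Weak positive dependence.} Suppose that $C_{jl}\ge0$ and $\sum_{l\ne j}C_{jl}/C_{ll}\le1$ for every $j$.
Argue by induction on $|B|$. Eq.~(\ref{blk}) gives $p^B\ge0$, and then $(Cp^B)_l=1$ on $B$ gives
$p_l^B\le1/C_{ll}$. Hence $h_j^B=(Cp^B)_j\in[0,1]$.

\emph{Losses over time.} Let $C_{jl}=\psi(|t_j-t_l|)$, where $\psi$ is nonnegative, nonincreasing and convex.
This allows long memory. Again $p^B\ge0$ by induction. The function $\sum_lp_l^B\psi(|t-t_l|)$ is
nonnegative and equals $1$ at the times in $B$. It is convex between consecutive such times, and
does not increase as $t$ moves beyond them. So $h_j^B\in[0,1]$.

In the last three models, Corollary~\ref{tail} and Theorem~\ref{mult} apply at every volatility.
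In the last two, the equivalent properties of Theorem~\ref{order} hold as well.

\section{Summary}

For a nonsingular covariance, correlated lognormal sums are GGCs for all weights and all volatilities
exactly when the regression sums lie in $[0,2]$. At large volatility they are GGCs for all weights
without any condition on the regression sums. In both situations the tail probability is the positive
integral (\ref{tf}). When the $[0,2]$ condition fails, we have not determined the exact set of admissible
volatilities. For infinite divisibility alone, at all weights and volatilities, a gap remains between
the sufficient interval $[0,2]$ and the necessary interval $[-1,3]$. Formula (\ref{tf}) takes the MGF as
an input, and we make no claim about the cost of evaluating it.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Positivity of the Hessian at the saddle point}

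We prove Lemma~\ref{stab}. Write $\kappa=\kappa(\beta)<\pi$ and $p=b\sin\theta$. Changing the signs of
coordinates preserves $\kappa$, so we may assume that $\theta\ge0$ and $p\ge0$. We first prove a matrix
inequality for each threshold $\delta\in(0,\pi/2)$, and then average over $\delta$.

Let $D$ be the diagonal matrix with $D_{ll}=b_l\sin\theta_l/\theta_l$ if $\theta_l<\delta$, and $D_{ll}=0$ otherwise.
Here $\sin0/0=1$. Put
\[
H=(Q+D)^{-1},\qquad\beta'=HQ\beta,\qquad J=\{j:\theta_j>\pi-\delta\}.
\]
For $q\ge0$, write $y(q)=\beta'-Hq$, so that $y+C(q+Dy)=\beta$. If $y\ge0$ on the support of $q$, the pair
$(y,q+Dy)$ is balanced. Lemma~\ref{hull} therefore gives the implication
\begin{equation}\label{A1}
q\ge0,\quad y(q)\ge0\text{ on }\operatorname{supp}q\qquad\Longrightarrow\qquad|y_i(q)|\le\kappa\ \text{ for all }i .
\end{equation}

\emph{Step 1. Suppose that $q\ge0$ and $y=y(q)\ge\pi/2$ on $B=\operatorname{supp}q$. Put $r_i=\sum_m|H_{im}|q_m$.
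Then $y_i+r_i\le\kappa$ for every $i$.}

Let $\lambda$ be the largest number in $[0,1]$ with $\lambda r_l\le\pi/2$ for all $l\in B$. Given $i$, put
$q_m'=q_m(1-\lambda\operatorname{sign}H_{im})\ge0$. For $l\in B$ we have $y_l(q')\ge y_l-\lambda r_l\ge0$. By (\ref{A1}),
\[
y_i+\lambda r_i=y_i(q')\le\kappa .
\]
For $i\in B$ this gives $\lambda r_i\le\kappa-\pi/2<\pi/2$. By maximality, $\lambda=1$.

\emph{Step 2. For every $j$,}
\begin{equation}\label{A2}
\theta_j+\sum_{m\in J}|H_{jm}|\,p_m\le\kappa .
\end{equation}
For an index set $B$, let $P_B$ consist of the points $(q,t)$ such that $q\ge0$ is supported in $B$,
$0\le t\le\pi/2$, and
\begin{equation}\label{A3}
y_m(q)\ge\pi-t\quad(m\in B\cap J),\qquad y_l(q)\ge t\quad(l\in B\setminus J).
\end{equation}
By (\ref{A1}) this polyhedron is bounded. We show by induction on $|B|$ that the affine function
\[
\ell(q)=y_j(q)+\sum_{m\in J}|H_{jm}|\,q_m
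\]
is at most $\kappa$ on $P_B$. For $B=\emptyset$ this is (\ref{A1}). In general it suffices to check the vertices.
At a vertex at least $|B|+1$ constraints are tight, and (\ref{A3}) supplies only $|B|$. So one of the
following cases occurs.
\begin{itemize}
\item Some $q_l$ with $l\in B$ vanishes. Then the point lies in $P_{B\setminus l}$, and induction applies.
\item We have $t=0$. Then (\ref{A1}) and (\ref{A3}) force $B\cap J=\emptyset$, so $\ell=y_j\le\kappa$.
\item We have $t=\pi/2$. Then Step 1 gives $\ell\le y_j+r_j\le\kappa$.
\end{itemize}
This completes the induction. Now take $B=\{l:\theta_l\ge\delta\}$, $t=\delta$, and let $q$ equal $p$ on $B$ and
zero elsewhere. Then $q+D\theta=p$, so $y(q)=\theta$ and $(q,t)\in P_B$. This proves (\ref{A2}).

\emph{Step 3. A matrix inequality.} Let $E$ be diagonal, with $E_{mm}=p_m/(\pi-\theta_m)$ for $m\in J$ and
zero otherwise. By (\ref{A2}),
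\[
\sum_m|H_{jm}|\,E_{mm}\,(\pi-\theta_m)\le\kappa-\theta_j\le\frac\kappa\pi(\pi-\theta_j).
\]
The vector $\pi\one-\theta$ is positive, so the spectral radius of $HE$ is at most $\kappa/\pi$. Equivalently,
$E\preceq(\kappa/\pi)(Q+D)$. Therefore
\begin{equation}\label{A4}
Q+D-E\succeq(1-\kappa/\pi)\,Q .
\end{equation}

\emph{Step 4. Averaging.} The function $x\cot x$ decreases from $1$ to $0$ on $[0,\pi/2]$. Choose $\delta$ at
random with $P(\delta>x)=x\cot x$. If $\theta_l\le\pi/2$, then $E_{ll}=0$, and the mean of $D_{ll}$ is
\[
b_l\,\frac{\sin\theta_l}{\theta_l}\;\theta_l\cot\theta_l=b_l\cos\theta_l .
\]
If $\theta_l>\pi/2$, then $D_{ll}=0$, and the mean of $-E_{ll}$ is
\[
-b_l\sin\theta_l\,\cot(\pi-\theta_l)=b_l\cos\theta_l .
\]
Thus the mean of $D-E$ is $\diag(b\cos\theta)$. Averaging (\ref{A4}) proves the lemma. \qed

\end{document}
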